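# The Exact Minimax Excess Risk of Federated Learning under Statistical Heterogeneity, and an Adaptive Algorithm That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider federated learning (FL) with $M$ clients, $T$ samples per client, smooth and $\mu$-strongly convex risks with condition number $\kappa$, and heterogeneity level $\Delta$. Recent work identifies the order of the minimax weighted excess risk. It attains that order within a factor $\ln M$, in $O(\kappa\ln M)$ communication rounds, when $\Delta$ is known. We determine the risk itself. Let $\sigma^2$ be the gradient variance at the optima and $V=\sigma^2/(2\mu T)$. As $M$ and $T$ grow, the dimension-free minimax risk is $(1+o(1))[V/M+V\psi_\kappa(\Delta/V)]$, uniformly in $\Delta$, for an explicit function $\psi_\kappa$. At $\kappa=1$ this function is the James–Stein curve. As $\kappa\to\infty$ it develops a phase transition: personalized models beat a single global model in the worst case exactly when $\Delta>\sigma^2/(8\mu T)$. A three-stage algorithm comes within a factor $1+\epsilon$ of this risk in $O(\sqrt\kappa\ln(M/\epsilon))$ rounds. It does not need to know $\Delta$ when the clients' noise levels are not too unbalanced. The lower bound builds a non-quadratic loss from a random code slightly above capacity. The upper bound rests on a sharp bias–variance inequality for strongly convex functions.

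## 1 Introduction

In federated learning, $M$ clients train models through a server while their data stay local (McMahan et al., 2017). Client $k$ has $T$ samples from a distribution $\mathcal D_k$ and wants to minimize $F_k(w)=\mathbb E_{z\sim\mathcal D_k}f(w,z)$. We write $e_k(w)=F_k(w)-\min F_k$. The *weighted excess risk* of models $w^1,\dots,w^M$ is

$$\mathcal E(w^1,\dots,w^M)=\frac1M\sum_{k=1}^M e_k(w^k).$$

The heterogeneity level $\Delta$ is the smallest value of $\mathcal E$ that one shared model can achieve.

Chen et al. (2023) showed that choosing between a global model and pure local training is rate-optimal when the problem constants are ignored. Yu et al. (2025) obtained the same rate by regularization. The closest work to ours is Anonymous (2027), which proves the lower bound

$$\Omega\Big(\frac{\sigma^2}{\mu MT}+\min\Big\{\Delta,\frac{\sigma^2}{\mu T}\Big\}\Big).\tag{1}$$

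That work matches (1) within a factor $\ln M$. Depending on $\Delta$, it runs either local training or its algorithm TWS-Fed, which uses $O(\kappa\ln M)$ rounds.

A bound of the form (1) cannot measure the value of personalization. Since one of the two baselines is always rate-optimal, everything gained by combining global and local information is hidden in the constant. Exact answers are available for mean estimation and linear models (Appendix A). To our knowledge, none was known for general smooth and strongly convex losses.

### 1.1 Main Results

Let $V=\sigma^2/(2\mu T)$, $\nu=1/\kappa$ and $\omega=1-\nu$. Define

$$\psi_\kappa(\delta)=\max_{0\le a\le1}\Big\{\frac{\delta}{\delta+\nu+\omega a^2}-\omega(1-a)^2\Big\},\qquad \mathcal E_\star(\Delta)=\frac VM+V\psi_\kappa\Big(\frac\Delta V\Big).\tag{2}$$

**(i) The exact minimax risk.** The minimax risk is $(1+o(1))\mathcal E_\star(\Delta)$, uniformly over $\Delta\ge0$ (Corollary 1). This follows from a finite-sample lower bound (Theorem 1) and a finite-sample upper bound (Theorem 3).

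**(ii) The value of personalization.** For finite $\kappa$ and $\delta>0$ we have $\psi_\kappa(\delta)<\min\{\delta,1\}$. Choosing between the two baselines according to $\Delta$ is therefore not minimax. At $\Delta=V$ it loses a factor of at least $12/7$. In the ill-conditioned limit, however, $\psi_\infty(\delta)=\delta$ exactly when $\delta\le1/4$. Below that threshold no procedure improves on a global model.

**(iii) An adaptive algorithm with fewer rounds.** Our algorithm attains $\mathcal E_\star$ within a factor $1+O(\epsilon)$ in $O(\sqrt\kappa\ln(M/\epsilon))$ rounds. With $\epsilon$ fixed, it matches (1) for every $M$, with no factor $\ln M$. It adapts to unknown $\Delta$ under a balance condition on the noise levels, and some such condition is necessary (Proposition 2).

| Result | Weighted excess risk | Rounds | Uses $\Delta$ |
|---|---|---|---|
| Lower bound, Anonymous (2027) | $\Omega(V/M+\min\{\Delta,V\})$ | – | – |
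| TWS-Fed or local training, Anonymous (2027) | $O(V\ln M/M+\min\{\Delta,V\})$ | $O(\kappa\ln M)$ | yes |
| Theorem 1 | $\ge(1-\epsilon)(1-2/\sqrt M)\,\mathcal E_\star$ | – | – |
| Theorem 3(a) | $\le(1+O(\epsilon))\mathcal E_\star+O_\epsilon(V/M^2)$ | $O(\sqrt\kappa\ln(M/\epsilon))$ | yes |
| Theorem 3(b) | $\le(1+O(\epsilon))\mathcal E_\star+O_\epsilon(H^2V/M^2)$ | $O(\sqrt\kappa\ln(M/\epsilon))$ | no |

*Table 1: Terms exponentially small in $T/\kappa$ are omitted. $H$ is the ratio of the largest client variance to the average one.*

### 1.2 Technical Challenges on Proving the Lower Bound

Gaussian mean estimation gives only the curve $\delta/(1+\delta)$. To reach $\psi_\kappa$ we need a loss that makes partial knowledge of the optimum less useful.

For losses $\Phi(w)-\langle z,w\rangle$ with $\mathbb Ez=\theta$, the Bayes risk is $\mathbb E\Phi^*(\theta)-\mathbb E\Phi^*(m)$. Here $m$ is the posterior mean of $\theta$ and $\Phi^*$ is the convex conjugate. We therefore want a convex function that is large at every possible $\theta$ and small at typical $m$.

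We draw $\theta$ from a random code whose rate is just above the capacity of the Gaussian channel. Such a code is too large to decode, so $m$ is close to a linear function of the observation. It is also small enough that no codeword correlates much better with the observation than the true one. A polytope then separates the codewords from typical posterior means, and we build $\Phi^*$ from the distance to this polytope.

### 1.3 Technical Challenges on Designing the Algorithm

Shrinkage estimators are usually analyzed through the bias–variance decomposition of a quadratic loss. Our assumptions do not control how fast the Hessian changes, so the risk need not be nearly quadratic at the statistical scale. Theorem 2 supplies a substitute that holds for every smooth and strongly convex function and matches the lower bound exactly.

The second difficulty is adaptation. The error of ordinary validation is at least of order $V/M$, which is the entire risk when $\Delta=0$. We leave the global model only when two independent validation sets both favor another candidate by a margin. This reduces the cost to order $V/M^2$.

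## 2 Problem Setting

The parameter space is $\mathbb R^d$ with the Euclidean norm, and all samples are independent. Let $w_*^k=\arg\min F_k$ and $F=\frac1M\sum_kF_k$. We write $\mathcal E(w)=\mathcal E(w,\dots,w)$. The Bregman divergence of a function $h$ is $D_h(w,c)=h(w)-h(c)-\langle\nabla h(c),w-c\rangle$. The notation $O(\cdot)$ hides absolute constants only. The symbol $K_\epsilon$ denotes a constant that depends only on $\epsilon$ and is polynomial in $1/\epsilon$.

### 2.1 Regularity Assumptions

We use the assumptions of Anonymous (2027).

**Assumption 1.** Each $f(\cdot,z)$ is convex and $\beta$-smooth.

**Assumption 2.** Each $F_k$ is $\mu$-strongly convex. We set $\kappa=\beta/\mu$.

**Assumption 3.** $\mathbb E_{\mathcal D_k}\|\nabla f(w_*^k,z)\|^2\le\sigma_k^2$, where $\frac1M\sum_k\sigma_k^2=\sigma^2>0$. We set $H=\max_k\sigma_k^2/\sigma^2$.

### 2.2 Heterogeneity and the Minimax Risk

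An instance consists of a dimension $d$, a loss $f$ and distributions $\mathcal D_1,\dots,\mathcal D_M$. We place the initial model at the origin. Let $\mathcal P(\Delta)$ be the set of instances, of any dimension, that satisfy Assumptions 1–3 and

$$\min_w\mathcal E(w)\le\Delta,\qquad\frac1M\sum_k\|w_*^k\|^2\le\Gamma .$$

The minimax risk is $\mathfrak M(\Delta)=\inf\sup_{\mathcal P(\Delta)}\mathbb E\,\mathcal E$. The infimum is over all procedures that see all the data and know $f$ and the parameters of the class.

## 3 Lower Bounds on the Minimax Weighted Excess Risk

**Theorem 1.** *Let $M,T\ge1$, $\kappa\ge1$, $\Delta\ge0$, $\epsilon\in(0,1)$ and $\Gamma\ge22V/(\epsilon\mu)$. Then*

$$\mathfrak M(\Delta)\ge(1-\epsilon)\max\Big\{\frac12,\,1-\frac2{\sqrt M}\Big\}\,\mathcal E_\star(\Delta).$$

The next result describes the function $\psi_\kappa$. In particular, it shows that Theorem 1 implies (1), at every condition number.

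**Proposition 1.** *The function $\psi_\kappa(\delta)$ is nondecreasing in $\delta$ and in $\kappa$. For $\delta>0$,*

$$\frac\delta{1+\delta}=\psi_1(\delta)\le\psi_\kappa(\delta)<\min\{\delta,1\}.$$

*The limit $\psi_\infty=\lim_{\kappa\to\infty}\psi_\kappa$ satisfies $\psi_\infty(1)\le7/12$. Moreover, $\psi_\infty(\delta)=\delta$ if and only if $\delta\le1/4$.*

For comparison, a shared model cannot have risk below the heterogeneity level. Pure local training has worst-case risk at least $(1-\epsilon)V$, by (11) below with $M=1$ and $s=0$. So the two baselines give $\min\{\delta,1\}$ in place of $\psi_\kappa(\delta)$.

When a single client may carry all the noise, not knowing $\Delta$ has a price.

**Proposition 2.** *Let $\Gamma\ge2V\ln M/\mu$. If one procedure has risk at most $L\,\mathcal E_\star(\Delta)$ on $\mathcal P(\Delta)$ for all $\Delta\ge0$, then $L\ge(\ln M)/6$.*

## 4 An Asymptotically Minimax and Communication-Efficient Algorithm

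### 4.1 Overview of Algorithm

The algorithm first trains local models, then a global model, and finally personalizes the global model. Starting federated training from the average of the local models follows Anonymous (2027). We also use the local models as anchors for variance reduction, as in SVRG (Johnson & Zhang, 2013; Frostig et al., 2015). Almost all the samples can then be spent on one gradient estimate per client.

Fix $\epsilon\in(0,1/20]$ and set

$$n=\lceil\epsilon T\rceil,\qquad N=T-8n,\qquad R=\lceil4\sqrt\kappa\ln(36M/\epsilon^3)\rceil,\qquad b=\lceil32\sqrt\kappa/\epsilon^3\rceil .$$

Each client splits its data into disjoint blocks:

| Block | local | main | auxiliary | federated | personalization | validation 1, 2 |
|---|---|---|---|---|---|---|
| Size | $2n$ | $N$ | $n$ | $n$ | $2n$ | $n$ each |

We use one local solver, called SG, whose schedule is of the type in Stich (2019). It first takes $n$ stochastic gradient steps of size $1/(4\beta)$. It then takes steps of size $2/(\mu(8\kappa+t))$ from iterates $w_t$, for $t=0,\dots,n-1$. It returns the average of these $w_t$ with weights proportional to $8\kappa+t-1$.

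### 4.2 Stage One: Local Training

Client $k$ runs SG on its local block from the origin and obtains the anchor $\tilde w_k$. It computes $g_k$, the mean of $\nabla f(\tilde w_k,z)$ over the main block. It computes $g_k'$ in the same way from the auxiliary block.

### 4.3 Stage Two: Federated Training

This stage is an accelerated stochastic gradient method in the form of Ghadimi & Lan (2012). Let $t_1=1$, and let $t_r\in(0,1)$ solve $t_r^2=(1-t_r)t_{r-1}^2$. Set $\bar\tau=1/(2\sqrt\kappa)$ and $\tau_r=\max\{t_r,\bar\tau\}$. Starting from $x_0=v_0=\frac1M\sum_k\tilde w_k$, round $r=1,\dots,R$ computes

$$\begin{aligned}
y_r&=(1-\tau_r)x_{r-1}+\tau_rv_{r-1},\\
\hat g_r&=\frac1M\sum_k\Big[g_k+\frac1b\sum_{z}\big(\nabla f(y_r,z)-\nabla f(\tilde w_k,z)\big)\Big],\\
v_r&=\arg\min_v\Big\{\langle\hat g_r,v\rangle+\frac\mu2\|v-y_r\|^2+\beta\tau_r\|v-v_{r-1}\|^2\Big\},\\
x_r&=(1-\tau_r)x_{r-1}+\tau_rv_r .
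\end{aligned}$$

The inner sum is over $b$ fresh samples from the federated block of client $k$. The output $x_R$ is the *global model* $\bar w$. A parallel run with $g_k'$ in place of $g_k$ gives the *center* $c$, which does not depend on the main blocks.

### 4.4 Stage Three: Personalization

For a pair $(B,C)$ with $0\le B<1$, define

$$A=1-\nu C-\omega B,\qquad\gamma=\nu C^2+\omega B^2,\qquad\chi=\frac{A^2}{1-\omega B^2}.\tag{3}$$

Client $k$ runs SG on its personalization block, starting from $\tilde w_k$, with the sample loss

$$(1-B)D_{f(\cdot,z)}(w,c)+\frac{B\mu}2\|w-c\|^2+A\big\langle g_k+\nabla f(c,z)-\nabla f(\tilde w_k,z),\,w\big\rangle.\tag{4}$$

This has the form of the DANE subproblem (Shamir et al., 2014), with the client's own gradient in place of the global one.

The parameters are chosen as follows. For $\delta>0$, let $a$ be the largest root in $(0,1)$ of $\delta a=(1-a)(\delta+\nu+\omega a^2)^2$, and put

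$$C(\delta)=\frac1{\delta+\nu+\omega a^2},\qquad B(\delta)=aC(\delta).\tag{5}$$

Let $\delta_j=\epsilon(1+\epsilon)^{j-1}$, and let $J$ be the first index with $\delta_J\ge1/\epsilon$. There are $J+1$ candidates, each with one model per client:

- Candidate $0$ gives every client $\bar w$.
- Candidate $j$, for $1\le j<J$, uses (4) with $(B_j,C_j)=(1-\epsilon^2)(B(\delta_j),C(\delta_j))$.
- Candidate $J$ uses (4) with $(B_J,C_J)=(0,0)$.

If $\Delta$ is known, we output candidate $j(\Delta)$. This is the largest $j\le J$ with $\delta_j\le\Delta/V$, or $0$ if $\Delta/V<\epsilon$.

Otherwise, let $L_j^i$ be the empirical loss of candidate $j$ on validation block $i$, averaged over the clients. We output candidate

$$\hat j\in\arg\min_{0\le j\le J}\Big\{\max_{i=1,2}\big(L_j^i-L_0^i\big)+\epsilon^2V\,\mathbf 1\{j\ne0\}\Big\}.\tag{6}$$

### 4.5 Excess Risk Bounds

#### 4.5.1 Excess Risk of the Personalization Step

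Put $\xi=\nabla F_k(\tilde w_k)-g_k$. The mean of (4) over $z$ is

$$h(w)=(1-B)D_{F_k}(w,c)+\frac{B\mu}2\|w-c\|^2+A\langle\nabla F_k(c)-\xi,w\rangle.\tag{7}$$

**Theorem 2.** *Let $F_k$ be $\mu$-strongly convex and $\beta$-smooth, and let $c$ be fixed. Let $\xi$ be any square-integrable random vector with mean zero. If $0\le B<1$ and $\gamma\le1$, the minimizer $\hat w$ of (7) satisfies*

$$\mathbb E\,e_k(\hat w)\le\gamma\,e_k(c)+\chi\,\frac{\mathbb E\|\xi\|^2}{2\mu}.$$

*For every $\delta>0$, the pair (5) satisfies $0\le B<1$, $A,\gamma,\chi\in[0,1]$ and $\gamma\delta+\chi\le\psi_\kappa(\delta)$.*

#### 4.5.2 Weighted Excess Risk and Communication Cost

**Theorem 3.** *Let $\epsilon\in(0,1/20]$ and $T\ge K_\epsilon\kappa\ln(2M)$. The algorithm uses $R+O(1)=O(\sqrt\kappa\ln(M/\epsilon))$ rounds. Each message consists of $O(1)$ vectors or $O(J)$ scalars. The following bounds hold on every instance in $\mathcal P(\Delta)$.*

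*(a) Candidate $j(\Delta)$ satisfies*

$$\mathbb E\,\mathcal E\le(1+O(\epsilon))\,\mathcal E_\star(\Delta)+K_\epsilon\frac V{M^2}+O\big(\mu\Gamma e^{-\epsilon T/(4\kappa)}\big).$$

*(b) Candidate $\hat j$, which is computed without knowing $\Delta$ or $\Gamma$, satisfies*

$$\mathbb E\,\mathcal E\le(1+O(\epsilon))\,\mathcal E_\star(\Delta)+K_\epsilon\Big[\frac{H^2V}{M^2}+(\mu\Gamma+\Delta)e^{-\epsilon^3T/(2\kappa)}\Big].$$

For $\epsilon=1/20$, the sample requirement has the same order as that of TWS-Fed. Part (a) then gives

$$O\Big(\mu\Gamma e^{-T/(80\kappa)}+\frac{\sigma^2}{\mu MT}+\min\Big\{\Delta,\frac{\sigma^2}{\mu T}\Big\}\Big)$$

in $O(\sqrt\kappa\ln(2M))$ rounds. Letting $\epsilon$ tend to zero gives our main conclusion.

**Corollary 1 (Exact minimax risk).** *Fix $\mu,\sigma,\Gamma>0$. Let $M,T\to\infty$ with $\kappa\ln(MT)=o(T)$. Then*

$$\sup_{\Delta\ge0}\left|\frac{\mathfrak M(\Delta)}{\frac{\sigma^2}{2\mu MT}+\frac{\sigma^2}{2\mu T}\,\psi_\kappa\!\big(\frac{2\mu T\Delta}{\sigma^2}\big)}-1\right|\longrightarrow0 .$$

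*On instances with $H=o(\sqrt M)$, the rule (6) with $\epsilon\to0$ slowly enough has risk at most $(1+o(1))\mathfrak M(\Delta)$, simultaneously for all $\Delta$.*

## 5 Conclusion

We have determined the minimax weighted excess risk of heterogeneous FL with its exact leading constant. It is attained in a number of rounds that does not depend on $T$. The formula quantifies the gain from personalization, and it shows that ill-conditioning can remove this gain entirely.

The result has limits. The constant is exact for the supremum over dimensions and as $M\to\infty$; we do not determine it for fixed $d$ or fixed $M$. We do not improve the order $T/\kappa$ in the exponent of the initialization term, and we do not claim that the number of rounds is optimal. The algorithm knows $\mu$, $\beta$ and $\sigma$, uses all clients in every round, and evaluates some sample gradients at several points.

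## A Related Work

The curve $\psi_1(\delta)=\delta/(1+\delta)$ is classical for Gaussian means (James & Stein, 1961; Pinsker, 1980). Exact risks for personalized estimation under quadratic loss appear in Cheng et al. (2021), Ozkara et al. (2022) and Blanchard et al. (2024). Our contribution is the curve $\psi_\kappa$ for the whole smooth and strongly convex class, with both of its matching bounds.

Adaptation to unknown heterogeneity, at the level of rates, is studied by Duan & Wang (2023) and Labbi et al. (2026). Chen et al. (2023) suggest choosing between the two baselines by test error. Rule (6) refines that suggestion so that the leading constant is preserved.

For a single distribution, variance reduction is known to give statistically efficient stochastic methods (Frostig et al., 2015; Jiang & Pananjady, 2026). Accelerated minibatch methods are the standard way to save rounds (Woodworth & Srebro, 2021; Patel et al., 2024; Novoselov et al., 2026). Stage Two combines these two known techniques. We include its analysis because the theorem needs its precise form.

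## B Technical Lemmas

A convex $L$-smooth function $h$ satisfies (Nesterov, 2004, Theorem 2.1.5)

$$D_h(w,c)\ge\frac1{2L}\|\nabla h(w)-\nabla h(c)\|^2.\tag{8}$$

Strong convexity, and (8) applied to $f(\cdot,z)$, give

$$\frac\mu2\|w-w_*^k\|^2\le e_k(w),\qquad\|\nabla F_k(w)\|^2\le\mathbb E\|\nabla f(w,z)-\nabla f(w_*^k,z)\|^2\le2\beta e_k(w).\tag{9}$$

**Lemma 1.** *Consider convex $\beta$-smooth sample losses whose mean is $\mu$-strongly convex, with minimizer $w_*$. Suppose the sample gradient at $w_*$ has second moment at most $\varsigma^2$. If $n\ge8\kappa$, then SG started at $w$ has expected excess risk at most*

$$\mu e^{-n/(4\kappa)}\|w-w_*\|^2+\frac{12\varsigma^2}{\mu n}.$$

*Proof.* Let $d_t$ be the expected squared distance of an iterate to $w_*$, and let $\varepsilon_t$ be its expected excess risk. By (9), the stochastic gradient has second moment at most $4\beta\varepsilon_t+2\varsigma^2$. So a step of size $\eta\le1/(4\beta)$ gives

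$$d_{t+1}\le(1-\eta\mu)d_t-\eta\varepsilon_t+2\eta^2\varsigma^2 .$$

The second phase therefore starts with $d_0\le e^{-n/(4\kappa)}\|w-w_*\|^2+\varsigma^2/(2\beta\mu)$. In that phase, with $s_t=8\kappa+t$,

$$(s_t-1)\varepsilon_t\le\frac\mu2\big[(s_t-1)(s_t-2)d_t-s_t(s_t-1)d_{t+1}\big]+\frac{4\varsigma^2}\mu .$$

The brackets telescope, and $\sum_t(s_t-1)\ge n^2/2$. By convexity, the output has expected excess risk at most $64\mu\kappa^2d_0/n^2+8\varsigma^2/(\mu n)$. Now use $n\ge8\kappa$. ∎

Let $\phi(a)$ be the expression maximized in (2). Put $S=\delta/(\nu+\omega a^2)$ and $\rho=S/(1+S)$, so that $\phi(a)=\rho-\omega(1-a)^2$. We have $\rho S=S-\rho$ and $(1+S)(a-1+\rho)^2=Sa^2+(1-a)^2-\rho$. Hence

$$\delta-\phi(a)=\nu\rho S+\omega(1+S)(a-1+\rho)^2.\tag{10}$$

*Proof of Proposition 1.* Monotonicity in $\delta$, the formula for $\psi_1$, and $\psi_\kappa<1$ are immediate. Substituting $t=\sqrt\omega(1-a)$ gives

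$$\psi_\kappa(\delta)=\max_{0\le t\le\sqrt\omega}\Big\{\frac\delta{\delta+1-2\sqrt\omega\,t+t^2}-t^2\Big\},$$

which is nondecreasing in $\omega$. Since $\nu>0$, (10) gives $\psi_\kappa(\delta)<\delta$.

For $\delta>0$, uniform convergence in $a$ shows that $\psi_\infty$ is given by (2) with $\nu=0$. In that case $\phi(0)=0$. For $a>0$, (10) shows that $\phi(a)=\delta$ if and only if $a(1+S)=1$, that is, $\delta=a(1-a)$. This has a solution exactly when $\delta\le1/4$.

Finally, $\frac1{1+a^2}=\min_x\{x^2+(1-ax)^2\}\le\frac14+(1-\frac a2)^2$, and $(1-\frac a2)^2-(1-a)^2\le\frac13$. So $\psi_\infty(1)\le7/12$. ∎

## C Proof of Theorem 1

### C.1 A Random Code Slightly above Capacity

Fix $S,\eta>0$. Let $\rho=S/(1+S)$, $I_0=\frac12\ln(1+S)$ and $N_d=\lceil e^{d(I_0+\eta)}\rceil$. Draw codewords $\theta_1,\dots,\theta_{N_d}$ independently and uniformly from the sphere of radius $\sqrt S$ in $\mathbb R^d$. Let $\theta$ be a uniformly chosen codeword, and let $y=\theta+\xi$ with $\xi\sim\mathcal N(0,\mathbf I/d)$. Let $m$ be the mean of $\theta$ given $y$ and the code.

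**Lemma 2.** *As $d\to\infty$, $\|y\|^2\to1+S$ and $\|m-\rho y\|\to0$ in probability. Also $\mathbb P(\max_i\langle\theta_i,y\rangle>S+3\eta)\to0$.*

The linear behavior of the posterior mean above capacity is described by Merhav et al. (2008) and Merhav (2009). We give a direct proof, using a truncation in the style of Chatterjee & Diaconis (2018).

*Proof.* We have $\|\xi\|^2\to1$ in probability and $\mathbb E\langle\theta,\xi\rangle^2=S/d$. This gives $\|y\|^2\to1+S$ and $\langle\theta,y\rangle\to S$.

*Correlations.* Each unchosen codeword is independent of $y$. For $d\ge3$, its cosine with $y$ has density at most $\sqrt d\,(1-t^2)^{(d-3)/2}$. Take $t>0$ with $1-t^2=e^{-4\eta}/(1+S)$. The probability that some such cosine exceeds $t$ is at most $N_d\sqrt d\,(1-t^2)^{(d-3)/2}$, which tends to $0$. Moreover,

$$t\sqrt S\,\|y\|\to\sqrt{S(1+S-e^{-4\eta})}\le S+2\eta .$$

This proves the last claim.

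*Likelihood ratio.* Let $p(y\mid\theta)$ be the Gaussian density of $y$, and let $p(y)$ be its average over the sphere. Put $\ell(\theta,y)=p(y\mid\theta)/p(y)$. Let $p_0$ be the density of $\mathcal N(0,(1+S)\mathbf I/d)$. Then, in probability,

$$\frac1d\ln\frac{p(y\mid\theta)}{p_0(y)}=I_0-\frac{\|\xi\|^2}2+\frac{\|y\|^2}{2(1+S)}\to I_0 .$$

Also $\mathbb P\big(p(y)<e^{-d\eta/4}p_0(y)\big)\le e^{-d\eta/4}$. So with $L=e^{d(I_0+\eta/2)}$ we have $\mathbb P(\ell(\theta,y)>L)\to0$.

*Posterior mean.* Let $m_0=\mathbb E[\theta\mid y]$, where the code is not revealed. By rotational symmetry, $m_0$ is parallel to $y$. Since $\langle m_0,y\rangle=S+\mathbb E[\langle\theta,\xi\rangle\mid y]\to S$, we get $\|m_0-\rho y\|\to0$ in probability.

Let $\mathbb Q$ be the law under which $y\sim p$ is independent of the code, and put $\ell_i=\ell(\theta_i,y)$. The true law of $y$ and the code has density $N_d^{-1}\sum_i\ell_i$ with respect to $\mathbb Q$. Also $m=\sum_i\ell_i\theta_i/\sum_i\ell_i$. Therefore

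$$\mathbb E\|m-m_0\|=\mathbb E_{\mathbb Q}\Big\|\frac1{N_d}\sum_i\ell_i(\theta_i-m_0)\Big\| .$$

Under $\mathbb Q$ and given $y$, the summands are i.i.d. with mean zero, and $\|\theta_i-m_0\|\le2\sqrt S$. Split each summand according to whether $\ell_i\le L$, and center both parts. Bound the first average by its second moment, and the second by the triangle inequality. This gives

$$\mathbb E\|m-m_0\|\le2\sqrt{SL/N_d}+4\sqrt S\;\mathbb P(\ell(\theta,y)>L)\to0.\qquad∎$$

### C.2 A Hard Loss

**Lemma 3.** *Let $\delta,\eta'>0$. There are a dimension $d$, a $1$-strongly convex and $\kappa$-smooth function $\Phi$, and a finitely supported prior on $\theta\in\mathbb R^d$ with the following properties. Let $e_\theta$ be the excess risk of $\Phi(w)-\langle\theta,w\rangle$. Then $e_\theta(0)=\delta/2$ on the support of the prior. Every estimator $\hat w$ based on $y\sim\mathcal N(\theta,\mathbf I/d)$ has $\mathbb E\,e_\theta(\hat w)\ge\psi_\kappa(\delta)/2-\eta'$.*

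*Proof.* Let $a$ attain the maximum in (2). Take the code of Lemma 2 with $S=\delta/(\nu+\omega a^2)$, and define

$$\mathcal K=\{x:\langle x,\theta_i\rangle\le(1-a)S\text{ for all }i\},\qquad\Phi^*(x)=\frac\nu2\|x\|^2+\frac\omega2\operatorname{dist}(x,\mathcal K)^2 .$$

The function $\Phi^*$ is $\nu$-strongly convex and $1$-smooth. Its conjugate $\Phi$ is therefore $1$-strongly convex and $\kappa$-smooth. Since $0\in\mathcal K$, we have $\Phi(0)=-\min\Phi^*=0$.

The point $(1-a)\theta_i$ lies in $\mathcal K$, and it is the projection of $\theta_i$ onto the $i$-th half-space. So $\operatorname{dist}(\theta_i,\mathcal K)=a\sqrt S$, and $e_\theta(0)=\Phi^*(\theta)=\delta/2$.

Given $y$ and the code, the expected excess risk of any point $w$ is

$$\Phi(w)-\langle m,w\rangle+\frac\delta2\ge\frac\delta2-\Phi^*(m).$$

By Lemma 2, the point $\frac{(1-a)S}{S+3\eta}\,y$ lies in $\mathcal K$ with probability tending to one, and $m-\rho y\to0$. Also $0\le\Phi^*(m)\le S/2$. Hence

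$$\limsup_{d\to\infty}2\,\mathbb E\Phi^*(m)\le\nu\rho S+\omega(1+S)\Big(\rho-\frac{(1-a)S}{S+3\eta}\Big)^2 .$$

By (10), the right side tends to $\delta-\psi_\kappa(\delta)$ as $\eta\to0$. Take $\eta$ small and $d$ large. Then fix a code for which the conditional expectation of $\Phi^*(m)$ is at most its overall mean. ∎

### C.3 Combining Individual and Shared Coordinates

Put $\delta=\Delta/V$ and $\delta'=\min\{\delta,1/\epsilon\}$, and fix $s\in[0,1]$. The loss is a sum over two blocks of coordinates, with independent data and independent priors. A block that receives no noise is omitted. The first block is also omitted if $\delta=0$.

*Individual block.* Apply Lemma 3 with $\delta'/s$. Each client draws its own $\theta_k$ independently from the prior. Its samples are $z\sim\mathcal N(\theta_k,T\mathbf I/d)$, and its loss is

$$2sV\big[\Phi(u)-\langle z,u\rangle\big],\qquad u=w\sqrt{\mu/(2sV)} .$$

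This loss is $\mu$-strongly convex and $\beta$-smooth, and its gradient variance is $2sV\mu T=s\sigma^2$. The origin has excess risk $\delta'V\le\Delta$. By (9), the optimum has squared norm at most $2V/(\epsilon\mu)$.

The client's sample mean is sufficient for $\theta_k$, and the other clients' data are independent of $\theta_k$. So, up to an arbitrarily small error, the Bayes risk is at least $sV\psi_\kappa(\delta'/s)$. This is at least $(1-\epsilon)sV\psi_\kappa(\delta/s)$, because $\psi_\kappa(1/\epsilon)\ge1-\epsilon$ and $\psi_\kappa\le1$.

*Shared block.* This block has one coordinate and the loss $\frac\mu2w^2-zw$. Every client observes $z\sim\mathcal N(\mu t,(1-s)\sigma^2)$ with the same $t$. The data reduce to one observation from $\mathcal N(t,v)$, where $v=2(1-s)V/(\mu M)$.

Give $t$ the density $r^{-1}\cos^2(\pi t/2r)$ on $[-r,r]$. By the van Trees inequality (Gill & Levit, 1995), every estimator of $t$ has Bayes squared error at least $(1/v+\pi^2/r^2)^{-1}$. With $r^2=2\pi^2V/(\epsilon\mu)$, the Bayes excess risk is at least $(1-\epsilon)(1-s)V/M$.

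*Conclusion.* The shared model $(0,t)$ has risk at most $\Delta$, and $2+2\pi^2<22$. So all these instances lie in $\mathcal P(\Delta)$. The Bayes risks of the two blocks add, which gives

$$\mathfrak M(\Delta)\ge(1-\epsilon)V\Big[\frac{1-s}M+s\,\psi_\kappa(\delta/s)\Big].\tag{11}$$

The second term is read as $0$ when $s=0$. The better of $s=0$ and $s=1$ gives the factor $1/2$ in the theorem.

If $\delta\ge M^{-1/2}$, take $s=1$. Then $\psi_\kappa(\delta)\ge1/(1+\sqrt M)$, so the missing term $1/M$ is at most $(2/\sqrt M)\psi_\kappa(\delta)$.

If $\delta<M^{-1/2}$, take $s=\delta\sqrt M$. Since $x-x^2\le\psi_\kappa(x)\le x$, the bracket in (11) is at least

$$\frac1M+\delta-\frac{2\delta}{\sqrt M}\ge\Big(1-\frac2{\sqrt M}\Big)\Big(\frac1M+\psi_\kappa(\delta)\Big)$$

for $M\ge4$. Smaller $M$ are covered by the factor $1/2$. ∎

### C.4 Proof of Proposition 2

We use the argument of Brown & Low (1996). Let $d=1$ and $f(w,z)=\frac\mu2w^2-zw$. Clients $k\ge2$ always observe $z=0$. Client $1$ observes $z\sim\mathcal N(\mu ut,M\sigma^2)$, where $u^2=M\sigma^2/(\mu^2T)$. If its output is $u\hat t$, then $\mathcal E\ge V(\hat t-t)^2$.

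The instance with $t=0$ lies in $\mathcal P(0)$, so $\mathbb E_0\hat t^2\le L/M$. Now take $t=\sqrt{\ln M}$, which the condition on $\Gamma$ permits. Since $\mathcal E_\star\le2V$, we have $\mathbb E_t(\hat t-t)^2\le2L$.

The likelihood ratio of the second instance to the first has second moment $e^{t^2}=M$. By Cauchy–Schwarz, $|\mathbb E_t\hat t|\le\sqrt L$. Thus $\sqrt{\ln M}\le(1+\sqrt2)\sqrt L$. ∎

## D Proof of Theorem 2

The proof passes to the conjugate function and removes its strongly convex part. This is the usual reduction in exact worst-case analysis (Taylor et al., 2017).

**Step 1: conjugate variables.** After scaling and translating, assume $\mu=1$ and $c=0$. Write $e=e_k$, $\Phi=D_{F_k}(\cdot,0)$ and $\theta=-\nabla F_k(0)$. Then

$$e(w)=\Phi(w)-\langle\theta,w\rangle+\Phi^*(\theta),\qquad e(0)=\Phi^*(\theta).$$

The function $\Phi^*$ is $\nu$-strongly convex and $1$-smooth, and it attains its minimum $0$ at the origin. So $\Phi^*=\frac\nu2\|\cdot\|^2+\omega\Psi$, where $\Psi$ is convex and $1$-smooth, $\Psi(0)=0$ and $\nabla\Psi(0)=0$. If $\omega=0$, take $\Psi=0$.

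Put $m=\nabla\Phi(\hat w)$, $u=\nabla\Psi(m)$ and $q=m-u$. Then $\hat w=\nabla\Phi^*(m)=m-\omega q$. The optimality condition for (7) is $(1-B)m+B\hat w=A(\theta+\xi)$, that is,

$$m=A(\theta+\xi)+\omega Bq.\tag{12}$$

These vectors are Lipschitz functions of $\xi$, so they are square-integrable. Let $\bar m=\mathbb Em$ and $\bar q=\mathbb Eq$.

**Step 2: decomposition.** By (8), $P:=\Psi(m)-\frac12\|u\|^2\ge0$. Let $v=\nabla\Psi(\theta)$. Applying (8) to the points $m$ and $\theta$ gives

$$\Psi(\theta)\le\Psi(m)+\langle v,\theta-m\rangle-\tfrac12\|u-v\|^2=P+\langle v,\theta-q\rangle-\tfrac12\|v\|^2 .$$

The vector $v$ is not random. Taking expectations gives $\Psi(\theta)\le\mathbb EP+\frac12\|\theta-\bar q\|^2$. Define

$$W=\nu\|\theta\|^2+\omega\|\theta-\bar q\|^2,\qquad Z=e(0)-\omega\,\mathbb EP-\tfrac12W .$$

The previous inequality says that $Z\le0$.

From $\Phi(\hat w)=\langle m,\hat w\rangle-\Phi^*(m)$ we obtain

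$$e(\hat w)=e(0)-\omega P-\langle\theta,m-\omega q\rangle+\tfrac12\|m\|^2-\tfrac\omega2\|q\|^2 .$$

Taking expectations and completing squares,

$$\mathbb E\,e(\hat w)=Z+\tfrac12\|\theta-\bar m\|^2+\tfrac12\,\mathbb E\big[\|m-\bar m\|^2-\omega\|q-\bar q\|^2\big].\tag{13}$$

**Step 3: bias.** By (12) and (3), $\theta-\bar m=\nu C\theta+\omega B(\theta-\bar q)$. By Cauchy–Schwarz, $\|\theta-\bar m\|^2\le\gamma W$. Since $Z\le0$ and $\gamma\le1$, the first two terms of (13) sum to at most

$$\gamma\big(Z+\tfrac12W\big)=\gamma\big(e(0)-\omega\,\mathbb EP\big)\le\gamma\,e(0).$$

**Step 4: variance.** By (12), $m-\bar m=A\xi+\omega B(q-\bar q)$. Cauchy–Schwarz with weights $1-\omega B^2$ and $\omega B^2$ gives

$$\|m-\bar m\|^2\le\chi\|\xi\|^2+\omega\|q-\bar q\|^2 .$$

So the last term of (13) is at most $\frac\chi2\mathbb E\|\xi\|^2$. This proves the risk bound.

**Step 5: the parameters (5).** The polynomial $p(a)=\delta a-(1-a)(\delta+\nu+\omega a^2)^2$ has $p(0)<0<p(1)$. So it has a largest root $a$ in $(0,1)$, and $p\ge0$ on $[a,1]$.

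Suppose that $B\ge1$, that is, $\delta+\nu+\omega a^2\le a$. By continuity, some $a'\in[a,1)$ satisfies $\delta+\nu+\omega a'^2=a'$. Then $p(a')=\nu a'(a'^2-1)<0$, a contradiction. Hence $B<1$.

Let $\rho=\delta C\in(0,1)$, so that $1-\rho=(\nu+\omega a^2)C$. The equation $p(a)=0$ reads $\rho B=1-a$. Thus $1-a<\rho$ and $1-\rho<a$, and

$$\gamma=(1-\rho)C=\frac{(1-\rho)(1-a)}{\rho a}<1 .$$

Next, $A=\rho-\omega B(1-a)=\rho(1-\omega B^2)\in[0,1]$. It follows that

$$\chi=\rho^2(1-\omega B^2)=\rho^2-\omega(1-a)^2\in[0,1].$$

Since $\gamma\delta=\rho(1-\rho)$, we conclude that $\gamma\delta+\chi=\rho-\omega(1-a)^2=\phi(a)\le\psi_\kappa(\delta)$. ∎

## E Bounding the Errors of the Three Stages

We take $K_\epsilon$ large enough that $T\ge K_\epsilon\kappa\ln(2M)$ implies

$$n\ge\max\{Rb,\ \kappa\epsilon^{-10},\ 4\kappa\epsilon^{-2}\ln M\},\qquad N\ge(1-9\epsilon)T\ge n.\tag{14}$$

Put $\iota=\mu\Gamma e^{-n/(4\kappa)}$ and $\tilde{\mathcal E}=\mathcal E(\tilde w_1,\dots,\tilde w_M)$. Lemma 1 gives

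$$\mathbb E\tilde{\mathcal E}\le\iota+24V/\epsilon.\tag{15}$$

Let $\xi_k=\nabla F_k(\tilde w_k)-g_k$ and $\Xi=\frac1M\sum_k\|\xi_k\|^2/(2\mu)$. Given the anchors, the $\xi_k$ are independent and have mean zero. By (9),

$$\mathbb E_z\|\nabla f(\tilde w_k,z)\|^2\le(1+\epsilon)\sigma_k^2+\frac{4\beta}\epsilon e_k(\tilde w_k).$$

Together with (14) and (15), this gives

$$\mathbb E\Xi\le(1+O(\epsilon))\frac TNV+\iota.\tag{16}$$

The same bound holds for the auxiliary block, with $n$ in place of $N$.

**Lemma 4 (Federated training).**

$$\mathbb E\,\mathcal E(\bar w)\le(1+O(\epsilon))\Big(\Delta+\frac VM\Big)+O(\iota),\qquad\mathbb E\,\mathcal E(c)\le(1+O(\epsilon))\Big(\Delta+\frac V{\epsilon M}\Big)+O(\iota).$$

*Proof.* We treat $\bar w$. The proof for $c$ is the same, with $T/n\le1/\epsilon$ in place of $T/N$. Condition on the anchors and on the $g_k$.

*The surrogate objective.* Let $\bar\xi=\frac1M\sum_k\xi_k$ and $U=\|\bar\xi\|^2/(2\mu)$. Let $G$ be the function $F-\langle\bar\xi,\cdot\rangle$, shifted to have minimum $0$, and let $w^\circ$ be its minimizer. Since $\nabla F(w^\circ)=\bar\xi$, we have $F(w^\circ)-\min F\le U$. Also $F(w)-F(w^\circ)=G(w)+\langle\bar\xi,w-w^\circ\rangle$ and $\frac\mu2\|w-w^\circ\|^2\le G(w)$. Hence

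$$\mathcal E(w)\le\Delta+\big(\sqrt U+\sqrt{G(w)}\big)^2.\tag{17}$$

Put $\Theta=\Delta+\tilde{\mathcal E}+2U$. The error $\zeta_r=\hat g_r-\nabla G(y_r)$ has mean zero given the past. Write $\mathbb E_r$ for this conditional expectation. By (9) and (17),

$$\frac{\mathbb E_r\|\zeta_r\|^2}{2\beta}\le\frac2{Mb}\big(\mathcal E(y_r)+\tilde{\mathcal E}\big)\le\frac2{Mb}\big(\Theta+2G(y_r)\big).\tag{18}$$

*One round.* Write $\tau=\tau_r$ and $y=y_r$. Define

$$P_r=G(x_r)+\big(\beta\tau^2+\tfrac{\mu\tau}2\big)\|v_r-w^\circ\|^2,\qquad Q_r=(1-\tau)G(x_{r-1})+\beta\tau^2\|v_{r-1}-w^\circ\|^2 .$$

Since $x_r-y=\tau(v_r-v_{r-1})$, smoothness and convexity give

$$G(x_r)\le(1-\tau)G(x_{r-1})+\tau\big[G(y)+\langle\nabla G(y),v_r-y\rangle\big]+\tfrac{\beta\tau^2}2\|v_r-v_{r-1}\|^2 .$$

The point $v_r$ minimizes a $(\mu+2\beta\tau)$-strongly convex function, so

$$\langle\hat g_r,v_r-w^\circ\rangle\le\tfrac\mu2\|w^\circ-y\|^2+\beta\tau\|w^\circ-v_{r-1}\|^2-\beta\tau\|v_r-v_{r-1}\|^2-\big(\beta\tau+\tfrac\mu2\big)\|v_r-w^\circ\|^2 .$$

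Strong convexity gives $G(y)+\langle\nabla G(y),w^\circ-y\rangle+\frac\mu2\|w^\circ-y\|^2\le0$. Combining these three inequalities,

$$P_r\le Q_r+\tau\langle\zeta_r,w^\circ-v_r\rangle-\tfrac{\beta\tau^2}2\|v_r-v_{r-1}\|^2\le Q_r+\tau\langle\zeta_r,w^\circ-v_{r-1}\rangle+\frac{\|\zeta_r\|^2}{2\beta}.$$

The function $G$ is nonnegative and $\beta$-smooth, so $G(x+x')\le2G(x)+\beta\|x'\|^2$. Taking $x=(1-\tau)x_{r-1}+\tau w^\circ$ and $x'=\tau(v_{r-1}-w^\circ)$ gives $G(y)\le2Q_r$. Since $8/(Mb)\le\bar\tau/2$, (18) yields

$$\mathbb E_rP_r\le\Big(1+\frac{\bar\tau}2\Big)Q_r+\frac{2\Theta}{Mb}.\tag{19}$$

*All rounds.* For $r\ge2$ we have $\tau_r^2\le(1-\tau_r)\big(\tau_{r-1}^2+\tau_{r-1}/(2\kappa)\big)$. When $\tau_r=t_r$, this follows from the recursion for $t_r$. When $\tau_r=\bar\tau$, it follows from $(1-\bar\tau)(1+2\bar\tau)\ge1$. Hence $Q_r\le(1-\tau_r)P_{r-1}$.

For the first round, $\tau_1=1$. By (9) and (17),

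$$Q_1\le\frac\beta M\sum_k\|\tilde w_k-w^\circ\|^2\le4\kappa\big(\tilde{\mathcal E}+\mathcal E(w^\circ)\big)\le4\kappa\Theta .$$

The recursion gives $1/t_r\ge1/t_{r-1}+1/2$, so $t_r\le2/(r+1)$. With $r_0=\lceil2\sqrt\kappa\rceil\le R$,

$$\prod_{r=2}^R(1-\tau_r)\le t_{r_0}^2\,e^{-\bar\tau(R-r_0)}\le\kappa^{-1}e^{3/2-\bar\tau R}.$$

Now unroll (19), using $(1+\bar\tau/2)(1-\tau_r)\le1-\bar\tau/2$ for the noise terms. This gives

$$\mathbb E\,G(x_R)\le\Big(18e^{-R/(4\sqrt\kappa)}+\frac{8\sqrt\kappa}{Mb}\Big)\Theta\le\frac{\epsilon^3}M\Theta .$$

Finally, remove the conditioning. By (17),

$$\mathbb E\,\mathcal E(\bar w)\le\Delta+(1+\epsilon)\mathbb EU+\frac{2\epsilon^2}M\mathbb E\Theta .$$

Since $\mathbb EU=\mathbb E\Xi/M$, the claim follows from (15) and (16). ∎

Let $\mathcal E_j$ be the weighted excess risk of candidate $j$. For $j\ge1$, let $\gamma_j$ and $\chi_j$ be its coefficients in (3).

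**Lemma 5 (Personalization).** *For $1\le j\le J$, we have $\gamma_j,\chi_j\le1$ and*

$$\mathbb E\,\mathcal E_j\le(1+O(\epsilon))(\gamma_j\Delta+\chi_jV)+O\Big(\epsilon^2V+\frac V{\epsilon^4M^2}+\iota\Big).$$

*Moreover, $\gamma_j\delta_j+\chi_j\le\psi_\kappa(\delta_j)+\epsilon^2$ for $1\le j<J$.*

*Proof.* The coefficient $\chi=\max_{t\in\mathbb R}\{(A+\omega Bt)^2-\omega t^2\}$ is convex in $(B,C)$ and equals $1$ at $(0,0)$. So scaling a pair by $1-\epsilon^2$ replaces $\chi$ by at most $(1-\epsilon^2)\chi+\epsilon^2$. It also decreases $\gamma$ and keeps $A$ in $[0,1]$. With Theorem 2, this proves the claims about the coefficients.

Fix $j$ and a client, and drop their indices. We have $0\le B\le C$ and $1-B\ge\epsilon^2$. Hence $B^2\le\gamma$, and $A':=1-A-B=\nu(C-B)$ lies in $[0,\sqrt{\nu\gamma}]$. Condition on $\tilde w$, $g$ and $c$. Let $\hat w$ minimize (7), and put

$$\Lambda=e(\hat w)+\gamma e(c)+e(\tilde w)+\frac{\|\xi\|^2}{2\mu}.$$

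*Optimization error.* The loss (4) is convex and $\beta$-smooth, and its mean $h$ is $\mu$-strongly convex. Its gradient at $\hat w$ has mean zero. Up to a constant vector, this gradient equals

$$(1-B)\nabla f(\hat w,z)-A'\nabla f(c,z)-A\nabla f(\tilde w,z).$$

The three coefficients sum to zero, so we may subtract $\nabla f(w_*^k,z)$ from each term. By (9), the variance is then at most $6\beta\Lambda$. Also $\mu\|\tilde w-\hat w\|^2\le4\Lambda$.

Let $w$ be the output of SG, and let $\varepsilon_h=h(w)-h(\hat w)$. Lemma 1 and (14) give

$$\mathbb E\varepsilon_h\le\frac{88\kappa}n\Lambda\le88\epsilon^{10}\Lambda .$$

*Conversion to excess risk.* The optimality condition for $\hat w$ is

$$(1-B)\nabla F_k(\hat w)=A\xi+A'\nabla F_k(c)-B\mu(\hat w-c).$$

By (9), the right side has norm at most $4\sqrt{2\mu\Lambda}$. We also have $\varepsilon_h\ge(1-B)D_{F_k}(w,\hat w)$ and $\varepsilon_h\ge\frac\mu2\|w-\hat w\|^2$. Therefore

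$$e(w)-e(\hat w)=\langle\nabla F_k(\hat w),w-\hat w\rangle+D_{F_k}(w,\hat w)\le\epsilon^{-2}\big(8\sqrt{\Lambda\varepsilon_h}+\varepsilon_h\big).$$

The conditional expectation of the right side is $O(\epsilon^3)\Lambda$.

*Statistical error.* Now condition only on the anchors and on $c$. These do not depend on the main blocks, so each $\xi_k$ still has mean zero. Apply Theorem 2 to each client and average:

$$\mathbb E\,\mathcal E_j\le(1+O(\epsilon^3))\big(\gamma_j\,\mathbb E\,\mathcal E(c)+\chi_j\,\mathbb E\Xi\big)+O(\epsilon^3)\big(\mathbb E\tilde{\mathcal E}+\mathbb E\Xi\big).$$

Substitute Lemma 4, (15) and (16). Then use $V/(\epsilon M)\le\epsilon^2V+V/(\epsilon^4M^2)$. ∎

## F Proof of Theorem 3

The count of rounds and messages follows from the description of the algorithm.

**Part (a).** Let $\delta=\Delta/V$ and $j=j(\Delta)$. We use $\psi_\kappa(\delta)\ge\delta/(1+\delta)$ throughout.

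If $j=0$, then $\delta<\epsilon$ and $\delta\le(1+\epsilon)\psi_\kappa(\delta)$. The claim follows from Lemma 4.

If $1\le j<J$, then $\delta_j\le\delta\le(1+\epsilon)\delta_j$. By Lemma 5 and monotonicity of $\psi_\kappa$,

$$\gamma_j\delta+\chi_j\le(1+\epsilon)\big(\psi_\kappa(\delta)+\epsilon^2\big).$$

If $j=J$, the same inequality holds, because its left side is $1$ and $\delta\ge1/\epsilon$.

In the last two cases $\psi_\kappa(\delta)\ge\epsilon/2$, so

$$\epsilon^2V\le2\epsilon\,\mathcal E_\star(\Delta)\qquad\text{whenever }j(\Delta)\ne0.\tag{20}$$

The claim now follows from Lemma 5.

**Part (b).** Condition on all candidates $(w_l^k)$, and put $\lambda=\epsilon^2V$. Let $L_*^i$ be the validation loss of $(w_*^1,\dots,w_*^M)$ on block $i$. Write $L_l^i-L_*^i=X_l^i+Y_l^i$, where

- $X_l^i$ is the average of $\langle\nabla f(w_*^k,z),w_l^k-w_*^k\rangle$, and
- $Y_l^i$ is the average of $D_{f(\cdot,z)}(w_l^k,w_*^k)$.

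*Linear parts.* By (9), $\mathbb E(X_l^i)^2\le2H\sigma^2\mathcal E_l/(\mu Mn)$. Let $Z^i=\sum_l(X_l^i)^2/(2\epsilon\mathcal E_l)$, with $0/0=0$. The variables $Z^1$ and $Z^2$ are independent, and

$$|X_l^i|\le\epsilon\mathcal E_l+\frac{Z^i}2,\qquad\mathbb EZ^i\le\bar z:=\frac{2(J+1)HV}{\epsilon^2M}.$$

*Bregman parts.* A term from client $k$ has mean $e_k(w_l^k)$ and lies in $[0,\kappa e_k(w_l^k)]$. So $Y_l^i$ has mean $\mathcal E_l$. It is a sum of independent nonnegative variables whose second moments total at most $\kappa\mathcal E_l^2/n$. Consequently,

$$\mathbb E\max_iY_l^i\le\big(1+\sqrt{2\kappa/n}\big)\mathcal E_l\le(1+\epsilon)\mathcal E_l .$$

The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$\mathbb P\big(Y_l^i<(1-\epsilon)\mathcal E_l\big)\le\bar p:=e^{-\epsilon^2n/(2\kappa)}.$$

Let $\Upsilon=\sum_{i,l}\mathcal E_l\,\mathbf 1\{Y_l^i<(1-\epsilon)\mathcal E_l\}$. Then $Y_l^i\ge(1-\epsilon)\mathcal E_l-\Upsilon$ always holds, and $\mathbb E\Upsilon\le2\bar p\sum_l\mathcal E_l$.

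Put $S_j=\epsilon\mathcal E_j+\max_iY_j^i+\Upsilon$. The bounds above show that for all $i$, $j$ and $l$,

$$(1-2\epsilon)\mathcal E_l\le S_j+(L_l^i-L_j^i)+Z^i.\tag{21}$$

*Comparison with $j=0$.* If $\hat j\ne0$, then (6) gives $L_{\hat j}^i-L_0^i\le-\lambda$ for both $i$. By (21),

$$(1-2\epsilon)\mathcal E_{\hat j}\le S_0+\big(\min_iZ^i-\lambda\big)_+\le S_0+\frac{Z^1Z^2}{4\lambda}.$$

This also holds if $\hat j=0$, since $S_0\ge\mathcal E_0$. By independence, the last term has expectation at most $\bar z^2/\lambda$.

*Comparison with $j\ge1$.* Let $i$ attain $\max_i(L_j^i-L_0^i)$. By (6), $L_{\hat j}^i-L_j^i\le\lambda$. So (21) gives

$$(1-2\epsilon)\mathcal E_{\hat j}\le S_j+\lambda+Z^1+Z^2,$$

and $\mathbb E(Z^1+Z^2)\le2\bar z\le\lambda+\bar z^2/\lambda$.

*Conclusion.* Removing the conditioning, we obtain for every $j$

$$(1-2\epsilon)\,\mathbb E\,\mathcal E_{\hat j}\le(1+2\epsilon)\,\mathbb E\,\mathcal E_j+2\lambda\mathbf 1\{j\ne0\}+\frac{\bar z^2}\lambda+2\bar p\sum_l\mathbb E\,\mathcal E_l .$$

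Take $j=j(\Delta)$. Part (a) bounds the first term, and (20) bounds the second. The third is at most $K_\epsilon H^2V/M^2$. For the fourth, Lemmas 4 and 5 give $\sum_l\mathbb E\,\mathcal E_l\le K_\epsilon(\Delta+V+\iota)$, while (14) gives $\bar p\le\min\{M^{-2},e^{-\epsilon^3T/(2\kappa)}\}$. ∎

## G Proof of Corollary 1

Fix $\epsilon$. The conditions of Theorems 1 and 3 eventually hold, and they do not involve $\Delta$. Theorem 1 gives $\liminf\inf_\Delta\mathfrak M/\mathcal E_\star\ge1-\epsilon$.

For the upper bound, divide Theorem 3(a) by $\mathcal E_\star\ge V/M$. The two remainders become at most $K_\epsilon/M$ and a fixed multiple of $MTe^{-\epsilon T/(4\kappa)}$. Both tend to zero, because $M\to\infty$ and $\kappa\ln(MT)=o(T)$. So $\limsup\sup_\Delta\mathfrak M/\mathcal E_\star\le1+O(\epsilon)$. Letting $\epsilon\to0$ proves the first claim.

For the second claim, apply Theorem 3(b) with the true heterogeneity $\Delta'=\min_w\mathcal E(w)$ of the instance. It satisfies $\Delta'\le\Delta$ and $\Delta'\le\mathcal E(0)\le\kappa\mu\Gamma/2$. By monotonicity, $\mathcal E_\star(\Delta')\le\mathcal E_\star(\Delta)$.

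After division by $V/M$, the remainders are at most $K_\epsilon H^2/M$ and a fixed multiple of $K_\epsilon\kappa MTe^{-\epsilon^3T/(2\kappa)}$. They tend to zero for each fixed $\epsilon$. They therefore also tend to zero along a sequence $\epsilon\to0$ that decreases slowly enough. ∎
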